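# Implicit Bias of Projected Mirror Descent on General Convex Sets

Claude

*Autonomous unpublished manuscript*

# Abstract

On overparametrised linear models, mirror descent selects the interpolator closest to its initialisation in Bregman divergence. This is known to survive affine constraints and, for suitable initialisations, projection onto a sublevel set of the mirror map. We determine all convex constraint sets for which it survives, for every mirror map and initialisation in dimension at least three. The condition is that the divergence from the initialisation be locally constant on the boundary of the set. For mirror maps defined on all of $\mathbb R^d$, the only such sets with interior are the whole space and the Bregman balls centred at the initialisation. On every other set, no different regulariser describes the limit either: two datasets with the same interpolators lead to different limits. For smooth mirror maps and the squared loss, this happens on an open set of datasets and the gap persists as the stepsize tends to zero.

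# Chapter 1. Introduction

## 1.1 Motivation and Literature Review

When many parameters fit the training data, the optimisation algorithm decides which one is learned. A common way to study generalisation is to find a regulariser which the algorithm implicitly minimises, and then to analyse its minimiser. This requires that such a regulariser exists.

For linear models, Gunasekar et al. [8, Theorems 1 and 1a] proved that a convergent run of mirror descent from $w_1$ has limit

$$W_\infty=\operatorname*{arg\,min}_{w\in\mathcal G\cap\mathcal C}D_\Phi(w,w_1),\tag{1.1}$$

where $\mathcal G$ is the set of interpolators and the constraint set $\mathcal C$ is affine. Stochastic and matrix versions appear in Azizan and Hassibi [2] and Akhtiamov et al. [1].

The closest work to ours is the dissertation [5]. Its Proposition 2.13 proves (1.1) for $\mathcal C=\{\Phi\le r\}$ when $\nabla\Phi(w_1)$ lies in the span of the features, and gives a partial converse. Following [8], it asks about arbitrary closed convex sets. It also leaves open whether a bias of a form other than (1.1) might exist.

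Impossibility results are known in other settings. Suggala et al. [12] and Dauber et al. [7] construct convex objectives on which gradient methods miss the closest minimiser, and [7] excludes general regularisers. Vardi and Shamir [13] exclude them for a ReLU neuron. Baillon et al. [3] show that the limit cycles of periodic projections have no variational characterisation. These proofs design the objective or the sets, or use one particular model. In our problem the set, the mirror map and the loss are arbitrary but given, and only the data may be chosen.

**Question 1.** For which constraint sets and initialisations does (1.1) hold for all data?

**Question 2.** When it does not, can another regulariser take its place, at least for small stepsizes or for almost all data?

## 1.2 A Note on Organisation and Originality

Chapter 2 proves the main result, Theorem 2.5. For $d\ge3$ it answers Question 1 and excludes other regularisers, with no smoothness assumption on the set and none beyond $C^1$ on the mirror map. Chapter 3 treats vanishing stepsizes and random data. Appendix A contains standard compactness facts.

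To our knowledge, Theorems 2.5 and 3.1 and the geometric results of Section 2.3 are new. The proof of Proposition 2.3 is the recursion of [5, Proposition 2.13], applied to a larger class of sets. The monotonicity (2.2) is standard (see [4]). Viewing an estimator as a selection rule on affine subspaces is an idea of Csiszár [6]. The passage to continuous time in Lemma 3.2 follows the catching-up method of Moreau [10].

## 1.3 Problem Setup

A *dataset* $Z=(\mathbf X,Y)$ consists of $n$ points $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$. A *unique root loss* is a continuously differentiable $\ell:\mathbb R^2\to\mathbb R_{\ge0}$ such that $\ell(\hat y_t,y)\to0$ if and only if $\hat y_t\to y$. We call it *convex* if it is convex in its first argument. Put

$$R(w)=\frac1n\sum_{i=1}^n\ell(\langle w,X_i\rangle,Y_i),\qquad \mathcal G=\{w:\mathbf Xw=Y\},\qquad\mathcal M=\operatorname{Span}\{X_i\}.$$

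We call $\mathcal G$ the *solution set*. Note that $\nabla R(w)\in\mathcal M$. The norm $\|\cdot\|$ is Euclidean.

As in [5], a *mirror map* on an open convex set $\mathcal D\subseteq\mathbb R^d$ is a strictly convex $C^1$ function $\Phi$ which extends continuously to $\overline{\mathcal D}$, and whose gradient is onto $\mathbb R^d$ and blows up at $\partial\mathcal D$. We write

$$\theta=\nabla\Phi,\qquad D(z,w)=D_\Phi(z,w)=\Phi(z)-\Phi(w)-\langle\theta(w),z-w\rangle.$$

The map $\theta:\mathcal D\to\mathbb R^d$ is a homeomorphism [11, Theorem 26.5]. If a closed convex set $\mathcal A$ meets $\mathcal D$ and $y\in\mathcal D$, then $D(\cdot,y)$ has a unique minimiser $\Pi_{\mathcal A}(y)$ on $\mathcal A\cap\mathcal D$ [4, Theorem 3.12]. It is the point $q\in\mathcal A\cap\mathcal D$ at which $\theta(y)-\theta(q)$ lies in the outer normal cone of $\mathcal A$. We use the three-point identity

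$$D(z,y)=D(z,q)+D(q,y)+\langle\theta(q)-\theta(y),z-q\rangle.\tag{1.2}$$

The constraint set $\mathcal C$ is closed and convex, with normal cone $N(w)$ at $w$. Put

$$\mathcal K=\mathcal C\cap\mathcal D,\qquad\mathcal K^\circ=\operatorname{int}\mathcal K,\qquad\Gamma=\partial\mathcal C\cap\mathcal D.$$

As in [5], we assume $\mathcal K^\circ\ne\emptyset$; see Remark 2.15 for other sets. If $q=\Pi_{\mathcal C}(y)$ and $q'=\Pi_{\mathcal C}(y')$, the two normal cone conditions give

$$\langle\theta(y)-\theta(y'),q-q'\rangle\ge\langle\theta(q)-\theta(q'),q-q'\rangle\ge0.\tag{1.3}$$

A *run* of projected mirror descent, with initialisation $W_1=w_1\in\mathcal D$ and stepsizes $\eta_t\ge0$, is the sequence

$$W_{t+1}=W_t^+(\eta_t),\qquad w^+(\eta):=\Pi_{\mathcal C}\big(\theta^{-1}(\theta(w)-\eta\nabla R(w))\big).$$

A step of size zero only projects. Equivalently,

$$\theta(W_{t+1})=\theta(W_t)-\eta_t\nabla R(W_t)-\nu_{t+1},\qquad\nu_{t+1}\in N(W_{t+1}).\tag{1.4}$$

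The run *converges* if $W_t\to W_\infty\in\mathcal G\cap\mathcal K$. Throughout, $\Phi$, $\mathcal C$ and $w_1$ are fixed, $a:=\Pi_{\mathcal C}(w_1)$, and $d\ge3$ unless stated otherwise.

# Chapter 2. Implicit Bias

## 2.1 Centred Constraint Sets

**Definition 2.1.** $\mathcal C$ is *centred at* $c\in\mathcal D$ if $D(\cdot,c)$ is locally constant on $\Gamma$.

For $w\in\mathcal D\setminus\{c\}$, let

$$T_c(w)=\{x:\langle\theta(w)-\theta(c),x-w\rangle=0\}.$$

This is the unique hyperplane $H$ with $\Pi_H(c)=w$. Subtracting a linear function from $\Phi$ changes neither $D$ nor the algorithm, so we may normalise $\theta(c)=0$. Then $D(\cdot,c)=\Phi-\Phi(c)$.

**Lemma 2.2.** $\mathcal C$ is centred at $c$ if and only if $T_c(p)\cap\mathcal K^\circ=\emptyset$ for all $p\in\Gamma\setminus\{c\}$. In that case $c\in\mathcal K^\circ$ and

$$N(p)=\{\lambda(\theta(p)-\theta(c)):\lambda\ge0\}\qquad\text{for all }p\in\Gamma.$$

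If $\mathcal D=\mathbb R^d$, the sets centred at $c$ are exactly $\mathbb R^d$ and the balls $\{D(\cdot,c)\le r\}$ with $r>0$.

*Proof.* Normalise $\theta(c)=0$. Recall that $\Gamma$ is locally the graph of a Lipschitz convex function of $d-1$ variables.

Suppose the hyperplanes miss $\mathcal K^\circ$. Then $\theta(p)$ or $-\theta(p)$ lies in $N(p)$, and the latter means $p=\Pi_{\mathcal C}(c)$. So for $p,p'\in\Gamma\setminus\{\Pi_{\mathcal C}(c)\}$,

$$\Phi(p')-\Phi(p)\le\langle\theta(p'),p'-p\rangle\le\langle\theta(p')-\theta(p),p'-p\rangle.$$

By symmetry and continuity, $|\Phi(p')-\Phi(p)|\le\|\theta(p')-\theta(p)\|\,\|p'-p\|$ on all of $\Gamma$. Thus $\Phi$ has derivative zero along every Lipschitz curve in $\Gamma$, and $\mathcal C$ is centred at $c$.

Conversely, suppose $\mathcal C$ is centred at $c$. If $c\notin\mathcal K^\circ$, then $\Pi_{\mathcal C}(c)$ lies in $\Gamma$ and is a strict minimiser of $\Phi$ there, which is impossible. So $c\in\mathcal K^\circ$.

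Given $p\in\Gamma$, put $e=c-p$ and write $\Gamma$ near $p$ as $\{p+x+f(x)e:x\perp e\}$, with $f$ Lipschitz and $f(0)=0$. Local constancy gives

$$\langle\theta(p),x\rangle+f(x)\langle\theta(p),e\rangle=o(\|x\|),\qquad\text{where }\langle\theta(p),e\rangle<0.$$

Hence $f$ is differentiable at $0$, and $T_c(p)$ is the only supporting hyperplane at $p$, with outer normal $\theta(p)$.

Finally, let $\mathcal D=\mathbb R^d$. The listed sets are clearly centred. If $\mathcal C$ is centred and $p\in\Gamma$, the level set $\mathcal S=\{\Phi=\Phi(p)\}$ is a topological sphere around $c$. The set $\Gamma\cap\mathcal S$ is closed. It is open in $\Gamma$, hence open in $\mathcal S$ by invariance of domain. So $\mathcal S\subseteq\Gamma$. Each ray from $c$ meets $\partial\mathcal C$ at most once, so $\mathcal C$ is the ball bounded by $\mathcal S$. □

On other domains a Bregman sphere can be disconnected, which is why Definition 2.1 is local.

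**Proposition 2.3.** Let $\mathcal C$ be centred at $c$. For every convergent run there is $\rho\in[0,1]$ with

$$W_\infty=\operatorname*{arg\,min}_{w\in\mathcal G\cap\mathcal K}\ \rho D(w,w_1)+(1-\rho)D(w,c).$$

In particular, (1.1) holds if $\theta(w_1)-\theta(c)\in\mathcal M$.

*Proof.* By (1.4) and Lemma 2.2, there are $\lambda_t\ge0$ with

$$(1+\lambda_t)(\theta(W_{t+1})-\theta(c))\in\theta(W_t)-\theta(c)+\mathcal M.$$

With $\rho=\prod_t(1+\lambda_t)^{-1}$, we get $\theta(W_\infty)-\rho\theta(w_1)-(1-\rho)\theta(c)\in\mathcal M$. This is the optimality condition on $\mathcal G$ for the stated strictly convex function. If $\theta(w_1)-\theta(c)\in\mathcal M$, the two divergences differ by a constant on $\mathcal G$. □

For $\mathcal K=\{\Phi\le r\}$ and $c=\arg\min\Phi$, this is the first half of [5, Proposition 2.13]. Could any other set have an implicit bias? We rule this out even when only cautious steps are allowed.

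**Definition 2.4.** A run is *safe* if $\langle\nabla R(W_t),W_t-W_{t+1}\rangle\le R(W_t)$ whenever $W_t\in\mathcal K$.

A safe step never takes the linearised risk below zero. For unconstrained gradient descent, this means using at most the Polyak stepsize.

**Theorem 2.5.** Let $d\ge3$, and fix a convex unique root loss and $\bar\eta>0$. A *test run* is a safe convergent run with this loss and stepsizes at most $\bar\eta$, on a dataset with $n=2$ and $\|X_i\|\le1$. The following are equivalent.

1. $\mathcal C$ is centred at $w_1$.
2. For all datasets, unique root losses and stepsizes, every convergent run satisfies (1.1).
3. There is a function $\psi:\mathcal K\to\mathbb R\cup\{\infty\}$, not constant on any nonempty open subset of $\mathcal K^\circ$, such that every test run has $W_\infty\in\arg\min_{\mathcal G\cap\mathcal K}\psi$.
4. Whenever $\mathcal G$ has codimension two and meets $\mathcal K^\circ$, all test runs with solution set $\mathcal G$ have the same limit.

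Statement 3 assumes neither continuity nor convexity and allows ties, so it covers every norm. Some restriction on $\psi$ is needed, since every point minimises a constant. Statement 4 also covers regularisers which depend on $\mathcal G$ or $\mathcal M$, provided they single out one point.

**Example 2.6.** If $\Gamma$ contains a segment, then by strict convexity $\mathcal C$ is centred nowhere, and all four statements fail for every initialisation. This applies to every polyhedron whose boundary meets $\mathcal D$, such as an orthant, a box, or the $\ell_1$ ball of [5, Proposition 2.15]. For gradient descent, the statements hold only for $\mathbb R^d$ and Euclidean balls centred at $w_1$.

The idea of the proof is to give one data point a tiny weight. The run then first approaches a hyperplane $H\supset\mathcal G$, at a point $Q(H)$, and only afterwards approaches $\mathcal G$. If the limit does not depend on which $H$ was chosen, the map $Q$ turns out to be rigid.

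## 2.2 Limits of Safe Runs

From now on the loss is convex. By (1.2) and (1.4), for all $z\in\mathcal K$,

$$D(z,W_{t+1})\le D(z,W_t)+\eta_t\langle\nabla R(W_t),z-W_{t+1}\rangle.\tag{2.1}$$

For $z\in\mathcal G\cap\mathcal K$, convexity and $R(z)=0$ give

$$D(z,W_{t+1})\le D(z,W_t)-\eta_t\big(R(W_t)-\langle\nabla R(W_t),W_t-W_{t+1}\rangle\big).\tag{2.2}$$

So once a safe run visits $q\in\mathcal K$, it stays in

$$\mathcal B(z,q)=\{w\in\mathcal K:D(z,w)\le D(z,q)\},$$

which is compact by Lemma A.1. By the same lemma, a safe run with a cluster point in $\mathcal G\cap\mathcal K$ converges to it.

Call a vector $v$ *inward at* $w\in\mathcal K$ if $w+sv\in\mathcal K^\circ$ for some $s>0$. This is an open condition on $(w,v)$. It implies $\langle v,\nu\rangle<0$ for every nonzero $\nu\in N(w)$.

**Definition 2.7.** Let $q\in\mathcal K$ and let $\mathcal G$ be an affine subspace meeting $\mathcal K^\circ$. We write $\mathcal E(q,\mathcal G)$ for the set of $s\in\mathcal G\cap\mathcal K$ such that, for every $z\in\mathcal G\cap\mathcal K$:

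- (E1) $D(z,s)\le D(z,q)$;
- (E2) $\langle v,\theta(s)-\theta(q)\rangle\ge0$ for each $v$ which is parallel to $\mathcal G$ and inward at every point of $\mathcal B(z,q)$.

This set is compact. Taking $z=q$ in (E1) shows that

$$\mathcal E(q,\mathcal G)\subseteq\{q\}\qquad\text{if }q\in\mathcal G.\tag{2.3}$$

Affine subspaces of equal dimension *converge* if the orthogonal projections onto them converge pointwise.

**Lemma 2.8.** Let $\mathcal G_k\to\mathcal G$, where $\mathcal G$ meets $\mathcal K^\circ$. For each $k$, take a safe convergent run with solution set $\mathcal G_k$ which visits $q_k\in\mathcal K$, and suppose $q_k\to q\in\mathcal K$. Then the limits of these runs form a bounded sequence whose cluster points lie in $\mathcal E(q,\mathcal G)$.

*Proof.* Since $\mathcal G\cap\mathcal K^\circ$ is dense in $\mathcal G\cap\mathcal K$, each $z\in\mathcal G\cap\mathcal K$ is a limit of points $z_k\in\mathcal G_k\cap\mathcal K$. After $q_k$, the $k$-th run stays in $\mathcal B(z_k,q_k)$. By Lemma A.1, these sets lie in one compact subset of $\mathcal K$, and cluster points of any sequence $w_k\in\mathcal B(z_k,q_k)$ lie in $\mathcal B(z,q)$. So the limits are bounded, and their cluster points lie in $\mathcal G\cap\mathcal K$ and satisfy (E1).

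Let $v$ be as in (E2), and choose $v_k\to v$ parallel to $\mathcal G_k$. By compactness and openness, $v_k$ is inward on all of $\mathcal B(z_k,q_k)$ for large $k$. The gradients of the $k$-th run are orthogonal to $v_k$, so after $q_k$, equation (1.4) gives

$$\langle v_k,\theta(W_{t+1})-\theta(W_t)\rangle=-\langle v_k,\nu_{t+1}\rangle\ge0.$$

Sum over $t$ and let $k\to\infty$ along the relevant subsequence. □

**Definition 2.9.** Let $\mathcal H$ be the space of hyperplanes meeting $\mathcal K^\circ$. A *hyperplane rule* is a continuous map $Q:\mathcal H\to\mathcal K$ with

$$Q(H)\in H,\qquad D(z,Q(H))\le D(z,a)\quad\text{for all }z\in H\cap\mathcal K.$$

In particular, $Q(H)=a$ if $a\in H$. For $2\le n\le d-1$, the rule is *$n$-consistent* if

$$\mathcal E(Q(H),\mathcal G)\cap\mathcal E(Q(H'),\mathcal G)\ne\emptyset$$

whenever $H\ne H'$ and $\mathcal G\subseteq H\cap H'$ has codimension $n$ and meets $\mathcal K^\circ$.

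**Proposition 2.10.** There is a hyperplane rule $Q$ such that each $Q(H)$ is the limit of a test run with solution set $H$. If statement 4 of Theorem 2.5 holds, this rule is $2$-consistent.

*Proof.* We first choose stepsizes which depend continuously on the data. For $w\in\mathcal K$ with $R(w)>0$, let $\eta(w)$ solve

$$\frac{\langle\nabla R(w),w-w^+(\eta)\rangle}{R(w)}+\frac{\eta}{\bar\eta}=\frac12.$$

The first term is continuous in $\eta$, vanishes at $0$, and is nondecreasing by (1.3). So there is exactly one solution. It lies in $(0,\bar\eta/2]$ and is continuous in $w$ and the data. If $R(w)=0$, then $\nabla R(w)=0$ and we put $\eta(w)=0$. The point $w^+(\eta(w))$ is continuous in $w$ and the data also where $R(w)=0$, because $\eta$ is bounded.

Take $\eta_1=0$, so that $W_2=a$, and take $\eta_t=\eta(W_t)$ afterwards. This run is safe. If $\mathcal G$ meets $\mathcal K$, then (2.2) shows that the run stays in a compact subset of $\mathcal K$ and that $\eta(W_t)R(W_t)\to0$. Hence $R$ vanishes at its cluster points, and it converges. Call the limit $L(Z)$.

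Suppose $Z_k\to Z$, and the solution sets of the $Z_k$ converge to an affine subspace $\mathcal G_*$ meeting $\mathcal K^\circ$. Each iterate is continuous in the data. So if $t_k\to\infty$ slowly enough, the $t_k$-th iterate on $Z_k$ tends to $L(Z)$. By Lemma 2.8,

$$(L(Z_k))_k\text{ is bounded, with all cluster points in }\mathcal E(L(Z),\mathcal G_*).\tag{2.4}$$

For $H=\{w:\langle u,w\rangle=b\}$ with $\|u\|=1$, let $Z(H)$ consist of $(u,b)$ and $(-u,-b)$, and put $Q(H)=L(Z(H))$. This does not depend on the sign of $(u,b)$. It is continuous by (2.4) and (2.3), so it is a hyperplane rule by (2.2).

Now let $\mathcal G=H\cap\{w:\langle u',w\rangle=b'\}$ have codimension two and meet $\mathcal K^\circ$, where $\|u'\|=1$. Form $Z_k$ by replacing the second point of $Z(H)$ with

$$(1-1/k)(-u,-b)+(1/k)(u',b').$$

Then $Z_k\to Z(H)$, and each $Z_k$ has solution set $\mathcal G$. Under statement 4, $L(Z_k)$ is a point which depends only on $\mathcal G$. By (2.4), this point lies in $\mathcal E(Q(H),\mathcal G)$ for every $H\supset\mathcal G$. □

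## 2.3 Rigidity of Hyperplane Rules

In this section $Q$ is any hyperplane rule.

**Lemma 2.11.** The range of $Q$ contains $\mathcal K^\circ$.

*Proof.* Fix $z\in\mathcal K^\circ$ and put $f(u)=Q(z+u^\perp)-z$ for $u\in S^{d-1}$. Then $f$ is continuous and even, and $f(u)\perp u$. If $f$ had no zero, the even map $g=f/\|f\|$ would be homotopic to the identity through $u\cos\varphi+g(u)\sin\varphi$, so it would have degree one. But an even self-map of a sphere has even degree: it factors through the quotient map to projective space, which is zero on top homology modulo two (see [9, Sections 2.2 and 2.B]). □

The next lemma deals with ties.

**Lemma 2.12.** Suppose $Q(H)$ minimises $\psi$ on $H\cap\mathcal K$ for every $H\in\mathcal H$. Let $\mathcal G$ have codimension two and meet $\mathcal K^\circ$. If $\psi$ has two minimisers on $\mathcal G\cap\mathcal K$, then $\psi$ is constant on a nonempty open subset of $\mathcal K^\circ$.

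*Proof.* We first show that

$$\psi(Q(H))\le\psi(x)\quad\text{if }x\in Q(\mathcal H)\text{ and }H\in\mathcal H\text{ meets the segment }[a,x].\tag{2.5}$$

The hyperplanes through $x$ and a given $z\in\mathcal K^\circ$ form a connected family. Any two such families intersect, since $d\ge3$. So the members of $\mathcal H$ through $x$ form a connected family. Its image under $Q$ contains $x$ and $a$, and therefore meets $H$. That is, $Q(H')\in H$ for some $H'\ni x$. Then $\psi(Q(H))\le\psi(Q(H'))\le\psi(x)$, which is (2.5).

Next, rotate a hyperplane $H_\varphi\supset\mathcal G$ about $\mathcal G$, with unit normal $u_\varphi$. For $z\in\mathcal G$, the function $\langle u_{\varphi+\pi/2},Q(H_\varphi)-z\rangle$ takes opposite values at $0$ and $\pi$. So some $H\supset\mathcal G$ has $s:=Q(H)\in\mathcal G$. This point minimises $\psi$ on $\mathcal G\cap\mathcal K$. Let $s'\ne s$ be another minimiser, and put

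$$\mu=\psi(s)=\psi(s'),\qquad\Sigma=\{x\in Q(\mathcal H):\psi(x)\le\mu\}.$$

If $H'\in\mathcal H$ contains $s'$ or a point of $\Sigma$, then $Q(H')\in\Sigma$. Taking $H'$ through $s$ and $a$ gives $a\in\Sigma$. Taking $H'$ through $s$ or $s'$ and avoiding $a$ gives a point $x\in\Sigma\setminus\{a\}$.

Suppose $\Sigma$ lies in a hyperplane $F$. Let $J=\{w\in F:\langle w-x,x-a\rangle=0\}$, so that $x\in J$ and $a\notin J$. For $z\in\mathcal K^\circ\setminus F$, the hyperplane $H_z$ spanned by $J$ and $z$ satisfies $Q(H_z)\in F\cap H_z=J$. But $D(z,Q(H_z))\le D(z,a)$ forces $Q(H_z)\to a$ as $z\to a$, a contradiction.

Hence $\mathcal V=\operatorname{int}\operatorname{conv}\Sigma\subseteq\mathcal K^\circ$ is nonempty. By Lemma 2.11, each $w\in\mathcal V$ equals $Q(H')$ for some $H'$. As $H'$ meets $\operatorname{conv}\Sigma$, it meets a segment from $a$ to a point of $\Sigma$. So $\psi\le\mu$ on $\mathcal V$ by (2.5). Also by (2.5), $\psi(w)\ge\mu$ whenever $w\in\mathcal K^\circ$ and $[a,w]$ meets $H$. If $a\in H$, this finishes the proof.

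Otherwise write $H=s'+u^\perp$ with $\langle u,a-s'\rangle<0$, and tilt it to $H^\epsilon=s'+(u-\epsilon(s-s'))^\perp$. As $\epsilon\downarrow0$ we have $Q(H^\epsilon)\to s$. For small $\epsilon>0$, therefore,

$$\langle u,Q(H^\epsilon)-s'\rangle=\epsilon\langle s-s',Q(H^\epsilon)-s'\rangle>0.$$

Since $Q(H^\epsilon)\in\Sigma\subseteq\overline{\mathcal V}$, the open set $\{w\in\mathcal V:\langle u,w-s'\rangle>0\}$ is nonempty, and $\psi=\mu$ on it. □

If a Bregman sphere crosses $\Gamma$, we shall need a short tangential step which also crosses $\Gamma$. Without second derivatives, we find one by walking along the sphere.

**Lemma 2.13.** Suppose $\theta(c)=0$, $p\in\Gamma\setminus\{c\}$ and $z_0\in T_c(p)\cap\mathcal K^\circ$. Put $v=z_0-p$. For every $\epsilon>0$ there are

$$y\in\mathcal D\setminus\mathcal C,\qquad z\in\mathcal K\cap T_c(y),\qquad v'\perp\theta(y),\theta(z),$$

with $\|y-p\|,\ \|z-p\|,\ \|v'-v\|\le\epsilon$.

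*Proof.* Put $u(w)=\theta(w)/\|\theta(w)\|$ and $u_0=u(p)$. Since $\langle u_0,p-c\rangle>0$, we may shrink $\epsilon<1$ so that the closed ball $B$ of radius $\epsilon$ about $p$ lies in $\mathcal D$ and

$$\langle u,x-c\rangle>0\qquad\text{for }x\in B,\ \|u-u_0\|\le\epsilon.\tag{2.6}$$

By strict convexity, $s\mapsto\Phi(\theta^{-1}(su))$ is strictly increasing for $s>0$. So $w\mapsto(u(w),\Phi(w))$ is injective on $\mathcal D\setminus\{c\}$. By invariance of domain, it is a homeomorphism onto an open subset of $S^{d-1}\times\mathbb R$. Choose $\kappa\in(0,\epsilon)$ such that, with $U=\{u\in S^{d-1}:\|u-u_0\|<\kappa\}$,

$$u(w)\in U\text{ and }|\Phi(w)-\Phi(p)|<\kappa\quad\Longrightarrow\quad w\in B.\tag{2.7}$$

As $u_0\perp v$ and $d\ge3$, there is $u_*\in U\setminus\{u_0\}$ with $u_*\perp v$. For $u\in U$ close enough to $u_0$, some vector within $\epsilon$ of $v$ is orthogonal to both $u$ and $u_*$.

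By the implicit function theorem, the level set $\{\Phi=\Phi(p)\}$ contains a curve $p+\tau v+o(\tau)$. It lies in $\mathcal K^\circ$ for small $\tau>0$ and outside $\mathcal C$ for small $\tau<0$. Choose $z_*\in\mathcal K$ and $y_*\notin\mathcal C$ on it, with $u(z_*)$ and $u(y_*)$ close enough to $u_0$ in the above sense.

Join $u(z_*)$ to $u_*$, and $u_*$ to $u(y_*)$, by great circle arcs in $U$. Divide each arc into $m$ equal parts, giving points $u^0,\dots,u^{2m}$. Define

$$x_0=z_*,\qquad H_i=x_i+(u^{i+1})^\perp,\qquad x_{i+1}=\Pi_{H_i}(c).$$

Suppose $x_i\in B$ and $u(x_i)=u^i$. Then $\theta(x_{i+1})$ is a multiple of $u^{i+1}$. The multiple is positive, because $\langle u^{i+1},x_{i+1}-c\rangle=\langle u^{i+1},x_i-c\rangle>0$ by (2.6), while $\langle\theta(x_{i+1}),x_{i+1}-c\rangle>0$. So $u(x_{i+1})=u^{i+1}$ and $x_i\in T_c(x_{i+1})$.

Let $x'=\theta^{-1}(\|\theta(x_i)\|u^{i+1})$. Both $\theta(x')$ and $\theta(x_{i+1})$ are orthogonal to $x_i-x_{i+1}$, so (1.2) gives

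$$0\le\Phi(x_i)-\Phi(x_{i+1})=D(x_i,x_{i+1})\le D(x_i,x')\le\langle\theta(x_i)-\theta(x'),x_i-x'\rangle.$$

The right side is $o(1/m)$ uniformly in $x_i\in B$. Indeed, $\|\theta(x_i)-\theta(x')\|=O(1/m)$, and $\theta^{-1}$ is uniformly continuous on bounded sets.

For large $m$, induction and (2.7) now put every $x_i$ in $B$. Moreover $u(x_{2m})=u(y_*)$ and $\Phi(x_{2m})\to\Phi(y_*)$, so $x_{2m}\to y_*\notin\mathcal C$. Hence, for large $m$, some consecutive points satisfy $z=x_i\in\mathcal C$ and $y=x_{i+1}\notin\mathcal C$. The directions $u(y)$ and $u(z)$ lie on one of the two arcs, which provides $v'$. □

**Proposition 2.14.** If an $n$-consistent hyperplane rule exists for some $2\le n\le d-1$, then $\mathcal C$ is centred at $w_1$.

*Proof.* Let $Q$ be such a rule. Since $1\le d-n\le d-2$, any line in the intersection of two distinct hyperplanes extends, within that intersection, to an affine subspace of codimension $n$.

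**Claim 1.** If $Q(H_0)\in\mathcal K^\circ$, there is $c\in\mathcal D$ with $Q(H)=\Pi_H(c)$ for all $H$ near $H_0$.

Let $z=Q(H_0)$. By Lemma A.1, there are open neighbourhoods $U$ of $z$ and $\mathcal U$ of $H_0$ such that $\mathcal B(z',Q(H))\subset\mathcal K^\circ$ for $z'\in U$ and $H\in\mathcal U$. Let $\Lambda(H)$ be the line through $\theta(Q(H))$ orthogonal to $H$.

Suppose distinct $H,H'\in\mathcal U$ share a point $z'\in U$, and let $v$ be parallel to $H\cap H'$. Choose $\mathcal G$ of codimension $n$ with $z'+\mathbb Rv\subseteq\mathcal G\subseteq H\cap H'$, and let $s$ be a point given by consistency. Both $v$ and $-v$ are inward at interior points, so (E2) gives

$$\langle v,\theta(Q(H))\rangle=\langle v,\theta(s)\rangle=\langle v,\theta(Q(H'))\rangle.$$

Thus $\theta(Q(H))-\theta(Q(H'))$ lies in the span of the two normals. In other words, $\Lambda(H)$ meets $\Lambda(H')$.

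Choose $H_1,H_2\in\mathcal U$ through $z$ such that $H_0,H_1,H_2$ have linearly independent normals. The lines $\Lambda(H_1)$ and $\Lambda(H_2)$ meet in one point, which we write as $\theta(c)$. For $H$ near $H_0$, both $H\cap H_1$ and $H\cap H_2$ meet $U$. So $\Lambda(H),\Lambda(H_1),\Lambda(H_2)$ meet pairwise. Their directions are independent, so they cannot form a triangle and must be concurrent. Hence $\theta(c)\in\Lambda(H)$, which says that $Q(H)=\Pi_H(c)$.

By Lemma 2.11, such an $H_0$ exists. Fix the corresponding $c$, normalise $\theta(c)=0$, and write $T=T_c$.

**Claim 2.** $Q(T(w))=w$ for every $w\in\mathcal K\setminus\{c\}$ with $T(w)\in\mathcal H$.

Let $\Omega$ be the set of $w\in\mathcal K^\circ\setminus\{c\}$ such that $Q(H)=\Pi_H(c)$ for all $H$ near $T(w)$. It is open. It contains $Q(H)$ for any $H$ near $H_0$ which avoids $c$, so it is nonempty.

Let $w_k\in\Omega$ tend to $w\in\mathcal K^\circ\setminus\{c\}$. By continuity $Q(T(w))=w$, so Claim 1 gives $c'$ with $Q(H)=\Pi_H(c')$ near $T(w)$. Then $\Pi_H(c)=\Pi_H(c')$ on a nonempty open set of hyperplanes. The vector $\theta(c)-\theta(c')$ is normal to all of them, so $c'=c$ and $w\in\Omega$. By connectedness, $\Omega=\mathcal K^\circ\setminus\{c\}$. Boundary points follow by continuity.

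We now show that $\mathcal C$ is centred at $c$. If not, Lemma 2.2 gives $p\in\Gamma\setminus\{c\}$ and $z_0\in T(p)\cap\mathcal K^\circ$.

**Claim 3.** For $H$ near $T(p)$, the point $q=Q(H)$ minimises $\Phi$ on $H\cap\mathcal K$.

Such an $H$ avoids $c$. Consider $g(z)=\langle\theta(z),z-q\rangle$ on the set $(H\cap\mathcal K^\circ)\setminus\{q\}$, which is connected because $\dim H\ge2$.

Suppose $g(z)=0$. Then $H$ and $T(z)$ both contain $q$ and $z$, and they are distinct because $Q(T(z))=z\ne q$. Choose $\mathcal G\subseteq H\cap T(z)$ of codimension $n$ through $q$ and $z$. Then (2.3) contradicts consistency. So $g$ has constant sign.

As $H\to T(p)$, we have $q\to p$, and $H$ contains points tending to $z_0$. Since

$$\langle\theta(z_0),z_0-p\rangle=\langle\theta(z_0)-\theta(p),z_0-p\rangle>0,$$

the sign is positive for $H$ near $T(p)$. Hence $\Phi$ increases along every segment from $q$ to a point of $H\cap\mathcal K^\circ$, which proves the claim.

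Now take $y_k,z_k\to p$ and $v_k\to z_0-p$ from Lemma 2.13, and let $k$ be large. Put $q_k=Q(T(y_k))$, so that $q_k\to p$. The distinct hyperplanes $T(y_k)$ and $T(z_k)$ both contain $z_k$ and $z_k+v_k\in\mathcal K^\circ$. Choose $\mathcal G_k$ of codimension $n$ in their intersection, through these two points. By Claim 2, (2.3) and consistency,

$$z_k\in\mathcal E(q_k,\mathcal G_k).$$

The sets $\mathcal B(z_k,q_k)$ shrink to $p$, and $p+v_k\to z_0\in\mathcal K^\circ$. So $v_k$ is inward on $\mathcal B(z_k,q_k)$, and (E2) gives

$$\langle v_k,\theta(q_k)\rangle\le\langle v_k,\theta(z_k)\rangle=0.\tag{2.8}$$

On the other hand, $T(y_k)$ meets the interior of $\mathcal C$, so the normal cone of their intersection is the sum of their normal cones [11, Corollary 23.8.1]. Claim 3 therefore yields

$$\theta(q_k)=\lambda\theta(y_k)-\nu,\qquad\lambda\in\mathbb R,\ \nu\in N(q_k).$$

If $\nu=0$, then $q_k=\Pi_{T(y_k)}(c)=y_k\notin\mathcal C$, which is false. So $\langle v_k,\theta(q_k)\rangle=-\langle v_k,\nu\rangle>0$, contradicting (2.8). Thus $\mathcal C$ is centred at $c$, and $c\in\mathcal K^\circ$.

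It remains to identify $c$. Take a hyperplane $H$ through $a$ and $c$, with normal $u$. It is the limit of $T(\theta^{-1}(su))$ as $s\downarrow0$, so $Q(H)=c$ by Claim 2. Since $a\in H$, also $Q(H)=a$. Hence $\Pi_{\mathcal C}(w_1)=c$ is an interior point, and so $w_1=c$. □

*Proof of Theorem 2.5.* Proposition 2.3 with $c=w_1$ shows that 1 implies 2. Taking $\psi=D(\cdot,w_1)$ shows that 2 implies 3.

Let $Q$ be the rule of Proposition 2.10. Under 3, each $Q(H)$ minimises $\psi$ on $H\cap\mathcal K$. By Lemma 2.12, $\psi$ has at most one minimiser on $\mathcal G\cap\mathcal K$ for each $\mathcal G$ as in 4, so 4 holds. Under 4, the rule $Q$ is $2$-consistent, and Proposition 2.14 gives 1. □

**Remark 2.15.** Suppose $\mathcal C$ meets $\mathcal D$ but has empty interior, and $w_1$ lies in its affine hull $\mathcal A$. The restriction of $\Phi$ to $\mathcal A\cap\mathcal D$ is a mirror map on $\mathcal A$, with surjective gradient because $\Pi_{\mathcal A}$ exists, and it generates the same iterates. So Theorem 2.5 applies inside $\mathcal A$ when $\dim\mathcal A\ge3$. Affine constraints are the case of an empty relative boundary.

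Are three dimensions and two data points really needed? They are, already for gradient descent with the squared loss and $w_1=0\in\mathcal C$.

**Example 2.16.** If $d=2$, every safe convergent run satisfies (1.1), whatever $\mathcal C$ is. Only rank one needs checking, so take $\mathcal G$ to be the horizontal line at height $b>0$. By (1.3) and safety, the heights of the iterates increase to $b$.

Let $[l(h),r(h)]$ be the chord of $\mathcal C$ at height $h\in[0,b]$. The functions $\max(l,0)$ and $\max(-r,0)$ are convex and vanish at $0$, so they are nondecreasing. Each step clips the previous horizontal coordinate to the new chord. By induction, each iterate is the point of its chord nearest to the vertical axis. By the same monotonicity, so is the limit.

**Example 2.17.** If $n=1$ and $\mathcal C$ is a convex cone, every safe convergent run satisfies (1.1). We may assume $Y_1>0$, so each step adds a nonnegative multiple of $X_1$. The vector $X_1-\Pi_{\mathcal C}(X_1)$ is normal to $\mathcal C$ along the ray through $\Pi_{\mathcal C}(X_1)$, so the iterates stay on this ray. Hence $W_\infty=\Pi_{\mathcal C}(sX_1)$ for some $s\ge0$, and this point minimises the norm on $\mathcal G\cap\mathcal C$.

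# Chapter 3. Small Stepsizes and Random Data

Could the failure disappear as the stepsize tends to zero, or affect only a null set of datasets? In this chapter we use the squared loss and assume that $\Phi$ is $C^3$ with positive definite Hessian. This includes quadratic mirror maps and the negative entropy.

We call stepsizes *$\bar\eta$-small* if $\eta_t\le\bar\eta$ for all $t$ and $\sum_t\eta_t=\infty$. Every constant stepsize in $(0,\bar\eta]$ qualifies.

**Theorem 3.1.** Suppose $\mathcal C$ is not centred at $w_1$, and let $2\le n\le d-1$. There are a nonempty open set $\mathcal O$ of datasets of size $n$, an invertible $\mathbf m\in\mathbb R^{n\times n}$, and $\delta,\bar\eta>0$ with the following property. For every $(\mathbf X,Y)\in\mathcal O$, any runs with $\bar\eta$-small stepsizes on $(\mathbf X,Y)$ and on $(\mathbf m\mathbf X,\mathbf mY)$ converge, and their limits are at least $\delta$ apart.

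The two datasets have exactly the same interpolators. For the proof we need a continuous-time version of (2.4).

**Lemma 3.2.** Let $Z$ be a dataset whose solution set $\mathcal G$ meets $\mathcal K$. There is a point $L_0(Z)\in\mathcal G\cap\mathcal K$, determined by the function $R$, such that $D(z,L_0(Z))\le D(z,a)$ for all $z\in\mathcal G\cap\mathcal K$ and the following holds.

Suppose $Z_k\to Z$, and the solution sets of the $Z_k$ converge to an affine subspace $\mathcal G_*$ meeting $\mathcal K^\circ$. Take runs on $Z_k$ with $\bar\eta_k$-small stepsizes, where $\bar\eta_k\to0$. Then these runs converge for large $k$, and their limits are bounded, with all cluster points in $\mathcal E(L_0(Z),\mathcal G_*)$.

*Proof.* We begin with a uniform estimate. Consider datasets with $\|X_i\|\le\beta$ whose solution sets meet a compact set $F\subset\mathcal K$, and stepsizes at most $1$. Then $W_2$ lies in a fixed compact subset of $\mathcal K$. Choose $r$ bounding $D(z,W_1)$ and $D(z,W_2)$ for $z\in F$, and put

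$$F'=\{w\in\mathcal K:D(z,w)\le r\text{ for some }z\in F\}.$$

The points $w^+(\eta)$ with $w\in F'$ and $0\le\eta\le1$ lie in a compact convex subset of $\mathcal D$. There $\nabla^2\Phi\succeq\mu I$ for some $\mu>0$. By (1.3) and the Cauchy–Schwarz inequality,

$$\|w-w^+(\eta)\|\le\frac\eta\mu\|\nabla R(w)\|,\qquad\|\nabla R(w)\|^2\le4\beta^2R(w).\tag{3.1}$$

So $\langle\nabla R(w),w-w^+(\eta)\rangle\le R(w)/2$ when $\eta\le\min(1,\mu/(8\beta^2))$. By (2.2) and induction, a run with such stepsizes is safe, stays in $F'$ from time $2$, and has $\sum_t\eta_tR(W_t)<\infty$. If $\sum_t\eta_t=\infty$, it has a cluster point where $R=0$, so it converges.

Next, let $Z_k\to Z$ be datasets of this kind, and take runs with $\bar\eta_k$-small stepsizes, $\bar\eta_k\to0$. For $t\ge2$, place $W_t$ at time $\sum_{2\le s<t}\eta_s$ and interpolate linearly. By (3.1), these curves are uniformly Lipschitz. Every subsequence therefore has a further subsequence converging locally uniformly to a Lipschitz curve $\gamma:[0,\infty)\to F'$ with $\gamma(0)=a$. Summing (2.1) and passing to the limit gives

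$$D(z,\gamma(\tau'))-D(z,\gamma(\tau))\le\int_\tau^{\tau'}\langle\nabla R(\gamma),z-\gamma\rangle\qquad(z\in\mathcal K,\ \tau\le\tau').\tag{3.2}$$

Hence, wherever $\gamma$ is differentiable,

$$\langle\nabla^2\Phi(\gamma)\dot\gamma+\nabla R(\gamma),z-\gamma\rangle\ge0\qquad\text{for all }z\in\mathcal K.\tag{3.3}$$

Let $\tilde\gamma$ be another such curve and put $\Delta=\gamma-\tilde\gamma$. Testing (3.3) for each curve against the other, and using convexity of $R$, gives

$$\langle\nabla^2\Phi(\gamma)\dot\gamma-\nabla^2\Phi(\tilde\gamma)\dot{\tilde\gamma},\Delta\rangle\le0.$$

The velocities are bounded and the Hessian is Lipschitz on compact sets. So $e=\langle\nabla^2\Phi(\gamma)\Delta,\Delta\rangle$ satisfies, almost everywhere,

$$\dot e\le2\big\langle(\nabla^2\Phi(\tilde\gamma)-\nabla^2\Phi(\gamma))\dot{\tilde\gamma},\Delta\big\rangle+O(\|\Delta\|^2)=O(e).$$

Grönwall's inequality gives $\Delta=0$. Thus $\gamma$ is determined by $R$, and the whole sequence of curves converges to it. Taking $Z_k=Z$ shows that $\gamma$ exists for every $Z$ as in the statement.

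For $z\in\mathcal G\cap\mathcal K$, the integrand in (3.2) equals $-2R(\gamma)$. As for runs, it follows that $\gamma$ converges to a point $L_0(Z)\in\mathcal G\cap\mathcal K$ satisfying the stated inequality.

Finally, in the setting of the lemma, the solution sets of the $Z_k$ meet a fixed compact subset of $\mathcal K$ for large $k$, so the above applies. A diagonal choice gives iterates $q_k\to L_0(Z)$, and Lemma 2.8 finishes the proof. □

*Proof of Theorem 3.1.* For $H=\{w:\langle u,w\rangle=b\}\in\mathcal H$ with $\|u\|=1$, let $Z(H)$ now consist of $(u,b)$ and $n-1$ copies of $(0,0)$. Put $Q(H)=L_0(Z(H))$, which does not depend on the sign of $(u,b)$.

To see that $Q$ is continuous, let $H_k\to H$. Lemma 3.2 for a constant sequence of datasets, together with (2.3), gives a run on $Z(H_k)$ with $(1/k)$-small stepsizes whose limit is within $1/k$ of $Q(H_k)$. Applied to $Z(H_k)\to Z(H)$, the same lemma shows that these limits tend to $Q(H)$. So $Q$ is a hyperplane rule.

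By Proposition 2.14, $Q$ is not $n$-consistent. Hence there are $\mathcal G$ of codimension $n$ meeting $\mathcal K^\circ$, and $H,H'\supset\mathcal G$, such that the compact sets

$$\mathcal E=\mathcal E(Q(H),\mathcal G),\qquad\mathcal E'=\mathcal E(Q(H'),\mathcal G)$$

are disjoint. Choose $\delta>0$ so that they are at least $3\delta$ apart.

Take a dataset of size and rank $n$ with solution set $\mathcal G$ and first point $(u,b)$. Let $Z^k$ be obtained by dividing its other points by $k$. We claim that, for some $k$ and some open neighbourhood $\mathcal O_1$ of $Z^k$, every run with $(1/k)$-small stepsizes on a dataset in $\mathcal O_1$ converges to a point within $\delta$ of $\mathcal E$.

Otherwise, for each $k$ there are counterexamples $Z_k$ arbitrarily close to $Z^k$. Solution sets vary continuously at full rank, so we can arrange that $Z_k\to Z(H)$ and that their solution sets tend to $\mathcal G$. This contradicts Lemma 3.2.

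The same argument for $H'$ gives a dataset $Z'$ of rank $n$ with solution set $\mathcal G$, an open neighbourhood $\mathcal O_2$, and a stepsize bound. Two systems of $n$ independent equations with the same nonempty solution set differ by an invertible matrix, so $Z'=\mathbf mZ^k$. Take $\mathcal O=\mathcal O_1\cap\mathbf m^{-1}\mathcal O_2$, and let $\bar\eta$ be the smaller of the two bounds. □

**Corollary 3.3.** In the setting of Theorem 3.1, let $(\mathbf X,Y)$ have a continuous, everywhere positive density, as in linear regression with nondegenerate Gaussian features and noise. There is $\kappa>0$ such that, for every Borel map $S$ from affine subspaces to $\mathbb R^d$ and all deterministic $\bar\eta$-small stepsizes,

$$\mathbb P\big(\text{the run converges and }\|W_\infty-S(\mathcal G)\|\ge\delta/2\big)\ge\kappa.$$

*Proof.* Shrink $\mathcal O$ so that it is bounded. For each $Z\in\mathcal O$, the triangle inequality puts $Z$ or $\mathbf mZ$ in the event. So the part of the event in $\mathcal O\cup\mathbf m\mathcal O$ has Lebesgue measure at least a positive constant depending only on $\mathcal O$ and $\mathbf m$. The density is bounded away from zero on this bounded set. □

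# Chapter 4. Conclusion

In dimension at least three, projected mirror descent has an implicit regulariser, in the sense of Theorem 2.5, exactly when the constraint set is centred at the initialisation. The limit is then the Bregman projection (1.1). This answers the question of [5] about general convex sets, including the possibility of a bias of a different form. For smooth mirror maps and the squared loss, neither small stepsizes nor generic data restore a bias on the other sets.

These results concern rules which are valid across datasets. They do not decide whether (1.1) holds for one given dataset, and we have not estimated $\delta$ or $\kappa$. How far the limit typically lies from the Bregman projection in high dimension, and how this affects generalisation, is not addressed here.

# Appendix A. Bregman Divergences

**Lemma A.1.** If $F\subset\mathcal D$ is compact and $r\ge0$, then

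$$\{w\in\mathcal D:D(z,w)\le r\text{ for some }z\in F\}$$

is compact. If $z_k\to z\in\mathcal D$ and $D(z_k,w_k)\to0$, then $w_k\to z$. The map $\Pi_{\mathcal C}:\mathcal D\to\mathcal K$ is continuous.

*Proof.* Choose $\rho>0$ such that the closed $\rho$-neighbourhood of $F$ lies in $\mathcal D$. For $z\in F$ and a unit vector $e$, the inequality $D(z+\rho e,w)\ge0$ reads

$$\rho\langle\theta(w),e\rangle\le\Phi(z+\rho e)-\Phi(z)+D(z,w).$$

So $\theta$ is bounded on the set in question. The set is closed in $\mathcal D$ and $\theta$ is a homeomorphism onto $\mathbb R^d$, so it is compact.

For the second statement, the $w_k$ stay in a compact subset of $\mathcal D$, and each cluster point $w$ has $D(z,w)=0$.

For the third, let $y_k\to y$ and fix $z\in\mathcal K$. By (1.2), $D(z,\Pi_{\mathcal C}(y_k))\le D(z,y_k)$, so the projections stay in a compact subset of $\mathcal K$. Each cluster point $q$ satisfies $\theta(y)-\theta(q)\in N(q)$, and hence equals $\Pi_{\mathcal C}(y)$. □
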